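\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{\Large\bf Exact arrival costs in distributed moving horizon estimation:\\ A positive-real test for stability of linear networks\\ under all noise laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partition-based moving horizon estimators usually approximate their arrival costs by treating the errors of neighboring estimators as zero or as uncorrelated. We study the estimator that makes no such approximation: each subsystem computes the conditional mean of its own state window and transmits it once per sample. For linear time-invariant networks, we prove that the mean-square error is bounded under every known noise law with bounded second moments, arbitrary correlations allowed, if and only if a sparse polynomial equation has a strictly positive real solution. The same condition gives exponential stability of a finite-memory recursion, whose gains are computed offline from the global model. A convex program gives the exact worst-case noise gain. With local sensors and two-hop exchange, the condition holds for every detectable plant of spectral radius at most one, whatever the coupling and the window length. For larger eigenvalues and sufficiently long windows, we give a sufficient threshold and show that it is attained. We also determine the shortest stabilizing window for a family of recycle networks, and show that additional sensors can cause divergence. A sufficient condition is proved for constrained nonlinear networks with linear sensors.
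\end{abstract}

\noindent{\bf Keywords:} Distributed state estimation, moving horizon estimation, arrival cost, positive real functions

\section{Introduction}
In partition-based estimation, a large process is divided into subsystems. Each local estimator reconstructs only its own states and passes the result to its neighbors. Distributed moving horizon estimation (DMHE) does this over a sliding window. In \cite{farina}, schemes with one exchange per sample were introduced, and their convergence was proved under matrix conditions that restrict the coupling. In \cite{schneider}, the estimators instead iterate within each sample toward the centralized solution.

The arrival cost represents the data that have left the window. For a centralized, unconstrained, linear Gaussian problem, the Kalman filter gives it exactly \cite{rao}, and detectability guarantees a bounded error. In a network, the data include the neighbors' estimates, whose errors are correlated with one another and with the local error. In \cite{farina}, these cross-correlations are dropped. Li and Yin \cite{liyin} derived a recursive arrival cost from a distributed full-information problem in which the neighbors' estimates act as known inputs. They gave sufficient conditions for noise-free convergence in the linear case and left nonlinear stability open. In \cite{carli,hu}, the error covariance is replaced by a block-diagonal surrogate, and \cite{hu} characterizes when such a surrogate stays bounded. These designs leave a basic question unanswered. \emph{If the arrival costs and weights were statistically exact, when would the network of estimators be stable?}

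Local optimality does not settle this question, because an estimator that improves its own estimate also changes what its message reveals. Exchange of conditional means was studied in \cite{borkar,mossel} for one fixed random variable. In \cite{frongillo,dasaratha}, a scalar state drifts but every agent measures it, so boundedness is automatic. A recursion with exact cross-covariances, for nodes that estimate the whole state, is described in \cite{rego}. Observers that exchange estimates of the whole state can be designed under detectability conditions \cite{park}. To our knowledge, no necessary and sufficient stability condition is available for the exchange of conditional means of subsystem states.

This paper gives such a condition for linear networks, with stability required under all noise laws that have bounded second moments. The results come in four parts.
\begin{enumerate}
\item Stability is equivalent to the existence of a strictly passive linear observer that uses the same links and message sizes. It then holds exponentially, with finite memory, and the worst-case noise gain is the value of a convex program (Theorem~\ref{th:main}).
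\item With local sensors and two-hop exchange, detectability suffices if the spectral radius is at most one. For long enough windows, an eigenvalue $\lambda$ outside the unit disc is tolerated if $|\lambda|<(\sqrt\kappa+1)/(\sqrt\kappa-1)$, where $\kappa$ measures the conditioning of its Hautus test (Corollaries~\ref{co:unit} and~\ref{co:cheb}).
\item The exact estimator is stable for exponentially detectable nonlinear networks with linear local sensors and convex state constraints, if the dynamics are nonexpansive or slightly expansive (Theorem~\ref{th:nl}).
\item A family of recycle networks attains the eigenvalue threshold, and every window length occurs in it as the shortest stabilizing one. In a variant, three extra sensors with independent white Gaussian noise turn exact recovery into divergence (Section~\ref{sec:app}).
\end{enumerate}
Some of the tools have precedents elsewhere. Positive realness is a classical sufficient condition in recursive identification \cite{ljung}. Semidefinite duality was used in \cite{drori} to convert an optimization method defined by orthogonality relations into one with fixed coefficients. Superposition of time-shifted signals underlies the lossless S-procedure of \cite{megretski}.

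\section{Preliminaries}
\subsection{Notation}
$|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. Signals vanish at negative times, and $z$ is the \emph{delay}: $(zx)_k=x_{k-1}$. A \emph{stable filter} is a matrix function analytic near the closed unit disc. A stable square filter $F$ is \emph{strictly positive real} (SPR) if $F+F^*\succ0$ on $|z|=1$. Block structure refers to the partition into subsystems unless stated otherwise. The letter $c$ denotes constants that may change from line to line.

\subsection{System description}
Consider $n$ subsystems
\begin{equation}\label{model}
x^i_{k+1}=\sum_{l=1}^n A_{il}x^l_k+w^i_k,\qquad y^i_k=C_ix_k+v^i_k,
\end{equation}
with $x_k=\col\{x^i_k\}\in\mathbb{R}^{n_x}$, $A=[A_{il}]$ and $C=\col\{C_i\}$. The vector $y^i_k$ holds the measurements available to estimator $i$. It has at least one entry, but $C_i$ may be zero. The nominal trajectory has been subtracted, so $x_0$ is the error of the initial guess. Put
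\[
u=(I-zA)x,\qquad \nu_k=\col\{u_k,v_k\},
\]
so that $u_0=x_0$ and $u_k=w_{k-1}$ for $k\ge1$. A \emph{noise law} is any joint distribution of $(\nu_k)_{k\ge0}$ with finite second moments. It is known to the estimators, and no independence is assumed. It is \emph{bounded} if $\sup_k\E|\nu_k|^2<\infty$.

Estimator $i$ hears the estimators in a set $\cN_i\ni i$. These sets are arbitrary in the main theorem. Some consequences use the following assumption, whose neighborhoods are those entering the local problems of \cite{liyin}.

\begin{assumption}\label{as:hop}
$C=\diag\{C_{11},\dots,C_{nn}\}$. Moreover, $l\in\cN_i$ whenever $A_{il}\ne0$, or $A_{li}\ne0$, or $A_{ji}$ and $A_{jl}$ are both nonzero for some $j$.
\end{assumption}

\subsection{Problem formulation}
Fix a window length $N\ge0$ and let
\[
X^i_k=\col\{x^i_k,\dots,x^i_{k-N}\},\qquad X=\col\{X^i\}=W(z)x.
\]
The entries of $x^i_{k-\tau}$ have \emph{lag} $\tau$. At time $k$, estimator $i$ receives $y^i_k$ and the reports $\hat X^l_{k-1}$, $l\in\cN_i$. It then issues its own report $\hat X^i_k=\col\{\hat x^i_{k|k},\dots,\hat x^i_{k-N|k}\}$. Entries that refer to negative times are zero and are called \emph{absent}. The window error is $E_k=X_k-\hat X_k$. We ask when the reports defined in the next section have bounded mean-square error.

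\section{Distributed estimation with exact arrival costs}
\subsection{Construction of local objective functions}
Let $\cF^i_k$ be the $\sigma$-algebra generated by everything estimator $i$ has received up to time $k$. When densities exist, the negative log-posterior of its window is, up to a constant,
\[
-\log p\big(x^i_{k-N}\mid\cF^i_{k-N-1}\big)
-\log p\big(x^i_{k-N+1},\dots,x^i_k,\ \text{data in the window}\mid x^i_{k-N},\cF^i_{k-N-1}\big).
\]
The first term is the exact arrival cost. The second is the stage cost with exact weights. For Gaussian noise, the minimizer is
\begin{equation}\label{exact}
\hat X^i_k=\E[X^i_k\mid\cF^i_k].
\end{equation}
For any noise law, we take the conditional mean \eqref{exact} as the definition of the \emph{exact estimator}.

\subsection{Recursive formulation}
A version with memory $m$ retains only
\[
g^i_k=\col\{\,y^i_{k-s}\ (0\le s\le m),\ \ \hat X^l_{k-s}\ (l\in\cN_i,\ 1\le s\le m)\,\}
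\]
and computes
\begin{equation}\label{rec}
\hat X^i_k=K^i_kg^i_k,\qquad K^i_k=\E[X^i_k(g^i_k)^\T]\;\E[g^i_k(g^i_k)^\T]^\dagger .
\end{equation}
The vector $\theta_k=\col\{X_k,g^1_k,\dots,g^n_k\}$ obeys a linear recursion $\theta_{k+1}=\mathbf{A}(K_k)\theta_k+\mathbf{B}\nu_{k+1}$. For centered white noise, the gains are therefore read from the covariance $\Sigma_k$ of $\theta_k$, which satisfies
\[
\Sigma_{k+1}=\mathbf{A}(K_k)\Sigma_k\mathbf{A}(K_k)^\T+\mathbf{B}\,\E[\nu_{k+1}\nu_{k+1}^\T]\,\mathbf{B}^\T .
\]
This recursion uses the global model but no measurements, so it can be run offline.

Both estimators belong to the following class.
\begin{definition}
A \emph{scheme} is a square-integrable process $(\nu,\hat X)$, with $x,y$ given by \eqref{model}. It is \emph{$m$-orthogonal} if
\begin{equation}\label{orth}
\E[E^i_k(g^i_k)^\T]=0,\qquad \E[E^i_k(\hat X^i_k)^\T]=0\qquad\text{for all }i,k.
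\end{equation}
A \emph{Gaussian scheme} is a centered, jointly Gaussian scheme that is $m$-orthogonal for every $m$.
\end{definition}
The definition does not require $\hat X$ to be a function of $y$. In particular, it covers conditional means computed from additional local information.

\section{Stability analysis for linear systems}
\subsection{Positive-real certificates}
A filter $F=[F_{il}]$ is \emph{admissible} if $F_{il}=0$ for $l\notin\cN_i$ and $F_{il}(0)=0$ for $l\ne i$.

\begin{definition}
A \emph{certificate} is a triple $(F,M,L)$ of real polynomial matrices such that $F$ is admissible and SPR, $L$ is block diagonal, and
\begin{equation}\label{bezout}
F(z)W(z)=M(z)(I-zA)+L(z)C.
\end{equation}
\end{definition}
No sparsity is required of $M$. A certificate defines the observer $F\hat X=Ly$, which can be run with one exchange per sample and has the strictly passive error equation $FE=Mu-Lv$. The estimators \eqref{exact} and \eqref{rec} do not use the certificate. For $\gamma\ge0$, define
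\[
\cS_\gamma(F,M,L)=\begin{bmatrix}F+F^*-I&-M&L\\-M^*&\gamma I&0\\L^*&0&\gamma I\end{bmatrix},\qquad |z|=1 .
\]

\begin{lemma}\label{le:pr}
Let $F$ be SPR. There are $c>0$ and $\rho\in(0,1)$ with the following property. If square-integrable, possibly complex, sequences $\varepsilon,\eta$ satisfy $\E[\varepsilon_k^*((F\varepsilon)_k-\eta_k)]=0$ for all $k$, then $\E|\varepsilon_k|^2\le c\sum_{j\le k}\rho^{k-j}\E|\eta_j|^2$.
\end{lemma}
\begin{proof}
Choose $r>1$ and $\delta>0$ such that $F(rz)$ is stable and $F(rz)+F(rz)^*\succeq2\delta I$ on the circle. This filter maps $r^j\varepsilon_j$ to $r^j(F\varepsilon)_j$. Parseval's identity for the sequence truncated at $k$ gives
\[
\delta\sum_{j\le k}r^{2j}|\varepsilon_j|^2\le\re\sum_{j\le k}r^{2j}\varepsilon_j^*(F\varepsilon)_j .
\]
Take expectations, replace $F\varepsilon$ by $\eta$, and apply the Cauchy--Schwarz inequality. The claim follows with $c=\delta^{-2}$ and $\rho=r^{-2}$.
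\end{proof}

\begin{proposition}\label{pr:suff}
Let $(F,M,L)$ be a certificate with $\deg F,\deg L\le m$. There are $c>0$ and $\rho\in(0,1)$ such that every $m$-orthogonal scheme satisfies
\begin{equation}\label{rges}
\E|E_k|^2\le c\sum_{j=0}^k\rho^{k-j}\,\E|\nu_j|^2\qquad\text{for all }k.
\end{equation}
If also $\cS_\gamma(F,M,L)\succeq0$, then every such scheme satisfies
\begin{equation}\label{gain}
\sum_{k<T}\E|E_k|^2\le\gamma\sum_{k<T}\E|\nu_k|^2\qquad\text{for all }T.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{bezout},
\[
FE-(Mu-Lv)=Ly-F\hat X .
\]
At time $k$, block $i$ of the right side is a linear function of $g^i_k$ and $\hat X^i_k$. It is therefore orthogonal to $E^i_k$, and Lemma~\ref{le:pr} gives \eqref{rges}. If $\cS_\gamma\succeq0$, Parseval's identity gives
\[
\sum_{k<T}\Big(2E_k^\T(FE-Mu+Lv)_k-|E_k|^2+\gamma|\nu_k|^2\Big)\ge0 .
\]
The first term has zero expectation, which proves \eqref{gain}.
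\end{proof}

\subsection{Necessity of a certificate}
We use two elementary facts. First, scalar multiples, delays and independent sums of Gaussian schemes are Gaussian schemes. Second, a centered Gaussian process that satisfies \eqref{orth} for all $m$ and all $k<T$ extends to a Gaussian scheme. To extend it, set $\nu_k=0$ for $k\ge T$ and define each later report as the linear projection of the window onto the data received.

\begin{lemma}\label{le:real}
For every Gaussian scheme and every $\epsilon>0$, one can change each $v^i_k$ by at most $\epsilon$ so that the exact estimator for the new noise law produces the reports of the scheme.
\end{lemma}
\begin{proof}
Partition the space of $y^i$ into half-open cubes $Q$ of diameter $\epsilon$. For each $Q$, choose a Borel injection of $Q\times\mathbb{R}^{\dim X^i}$ into $Q$. Together these form a Borel injection $\phi_i$, whose inverse on its image is Borel \cite[Section~15]{kechris}. Replace $y^i_k$ by $\phi_i(y^i_k,\hat X^i_k)$.

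Suppose that the exact reports before time $k$ are those of the scheme. Then $\cF^i_k$ is generated by the original $y^i_j,\hat X^i_j$ for $j\le k$, and by $\hat X^l_j$ for $l\in\cN_i$, $j<k$. By \eqref{orth} and Gaussianity, $E^i_k$ is independent of these variables. Hence $\E[X^i_k\mid\cF^i_k]=\hat X^i_k$, and the claim follows by induction.
\end{proof}

\begin{proposition}\label{pr:energy}
Suppose that the exact estimator satisfies $\sup_k\E|x_k-\hat x_{k|k}|^2<\infty$ for every bounded noise law. Then, for some $\gamma<\infty$, every Gaussian scheme satisfies \eqref{gain}.
\end{proposition}
\begin{proof}
Otherwise, by scaling and extension, for each integer $r\ge1$ there are a Gaussian scheme and a horizon $T_r$ with
\[
\sum_{k\ge0}\E|\nu_k|^2\le2^{-r},\qquad\sum_{k<T_r}\E|E_k|^2\ge r .
\]
For every pair $s\ge r\ge1$, take an independent copy of scheme $r$ delayed by $s$. Add all the copies; only finitely many are nonzero at each time. The sum is a Gaussian scheme with $\E|\nu_k|^2\le1$ for all $k$, and with $\E|E_k|^2\ge r$ for $k\ge r+T_r$.

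By Lemma~\ref{le:real}, the exact estimator has unbounded window error for some bounded noise law. Since $\cF^i_j\subseteq\cF^i_k$ for $j\le k$, we have $\E|x_j-\hat x_{j|k}|^2\le\E|x_j-\hat x_{j|j}|^2$. The error of the current state is thus unbounded as well, a contradiction.
\end{proof}

\begin{proposition}\label{pr:dual}
If every Gaussian scheme satisfies \eqref{gain}, then for every $\gamma'>\gamma$ there is a certificate with $\cS_{\gamma'}\succeq0$.
\end{proposition}
\begin{proof}
\emph{Step 1: multipliers on a finite horizon.} Let $\omega=\col\{E,u,v\}$ collect the entries at times $k<T$, omitting absent ones. These are free coordinates, and they determine $x,y,\hat X$ linearly. The covariances of $\omega$ arising from Gaussian schemes are exactly the positive semidefinite matrices in the linear space $\mathcal{L}$ defined by \eqref{orth} with $m=T$.

The space $\mathcal{L}$ contains a positive definite matrix $Z_0$. Indeed, take independent standard Gaussian vectors $y_j$ and $\eta_{j,0},\dots,\eta_{j,N+1}$, and put
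\[
x_j=\sum_{\sigma=0}^{N+1}\eta_{j,\sigma},\qquad\hat x_{j|j+\tau}=\sum_{\sigma=0}^{\tau}\eta_{j,\sigma}.
\]
Reports up to time $k$ involve only the $\eta_{j,\sigma}$ with $j+\sigma\le k$, while $E_k$ involves only those with $j+\sigma>k$. So \eqref{orth} holds. The entries of $x,y,\hat X$ are linearly independent random variables, so $Z_0\succ0$. Moreover, $\tr Z_0\le cT$, and the $E$ block of $Z_0$ is at least $I/4$. All constants in this proof are independent of $T$.

Because $Z_0\succ0$, conic duality shows that a symmetric matrix with nonnegative inner product against every positive semidefinite element of $\mathcal{L}$ is a positive semidefinite matrix plus an element of $\mathcal{L}^\perp$. Applied to \eqref{gain}, this gives multipliers $\mathbf F,\mathbf L$ such that
\begin{equation}\label{slack}
\omega^\T S\omega:=\gamma|\nu|^2-|E|^2+2E^\T(\mathbf Ly-\mathbf F\hat X)\ge0\qquad\text{for all }\omega .
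\end{equation}
Both multipliers are block lower triangular in time and have the sparsity prescribed by \eqref{orth}. Regard $W$ and $I-zA$ as matrices on the horizon, and define the block lower triangular matrix $\mathbf M$ by
\begin{equation}\label{finbez}
\mathbf FW=\mathbf M(I-zA)+\mathbf LC.
\end{equation}
Substituting $\hat X=Wx-E$ and $y=Cx+v$ into \eqref{slack} gives $S=\cS_\gamma(\mathbf F,\mathbf M,\mathbf L)$.

The multiplier term in \eqref{slack} has zero mean under $Z_0$, so $\tr(SZ_0)\le cT$. Since $S\succeq0$, its $E$ block satisfies $E^\T S_{EE}E\le2\omega^\T S\omega+2\gamma|\nu|^2$. Taking expectations under $Z_0$ yields
\begin{equation}\label{trace}
\tr S\le cT .
\end{equation}

\emph{Step 2: time-invariant multipliers.} Insert zero rows and columns for the absent entries. For a matrix $\mathbf G$ with time blocks $G_{kj}$, put $\bar G_s=T^{-1}\sum_jG_{j+s,j}$ and $\bar G(z)=\sum_s\bar G_sz^s$. As $S\succeq0$, the sequence $\bar S_s$ is positive semidefinite. Hence $\|\bar S_s\|\le\tr\bar S_0\le c$. This bounds $\bar M_s,\bar L_s$ for $s\ge0$, and $\bar F_s$ for $s\ge1$.

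Averaging \eqref{finbez} along its time diagonals gives
\[
\bar FW=\bar M(I-zA)+\bar LC+T^{-1}\sum_{s=1}^{T}M_{s-1,0}A\,z^s .
\]
There is no boundary term on the left, because the absent columns of $\mathbf F$ are zero. By $S\succeq0$ and \eqref{trace}, $\|M_{s-1,0}\|^2\le cT$, so each coefficient of the last sum, with its factor $T^{-1}$, is $O(T^{-1/2})$. The coefficient of $z^\tau$ in $\bar FW$ consists of the lag-$\tau$ columns of $\bar F_0$ and terms already bounded. Thus $\bar F_0$ is bounded too.

Let $T\to\infty$ along a subsequence on which all coefficients converge. We obtain formal power series $F,M,L$ that have the required sparsity and satisfy \eqref{bezout}. The block Toeplitz matrix formed from the coefficients of $\cS_\gamma(F,M,L)$ is positive semidefinite. Its principal submatrices containing one entry $a$ of $E$ and finitely many entries of $\nu$ give
\begin{equation}\label{h2}
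\sum_{s\ge0}\big|\text{row $a$ of }[M_s\ \ L_s]\big|^2\le\gamma\,(F_0+F_0^\T)_{aa}<\infty .
\end{equation}

\emph{Step 3: polynomial multipliers.} Let $\tau_a$ be the lag of entry $a$, with lag zero for the entries of $\nu$. For an integer $p\ge1$, let $\varphi(t)=\max\{0,1-|t|/p\}$, which is a positive definite function on the integers. Multiply the entry of the Toeplitz matrix in row $(k,a)$ and column $(j,b)$ by $\varphi((k-\tau_a)-(j-\tau_b))$. By the Schur product theorem, the result is positive semidefinite. It is also banded and Toeplitz. We thus obtain polynomials $F^\circ,M^\circ,L^\circ$ with the required sparsity and with $\cS_\gamma(F^\circ,M^\circ,L^\circ)\succeq0$ on the circle.

The lags were included so that the weights commute with $W$. In row $a$, the coefficient of $z^s$ in each of $F^\circ W$, $M^\circ$, $L^\circ$ is $\varphi(s-\tau_a)$ times the corresponding coefficient of $FW$, $M$, $L$.

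\emph{Step 4: restoring \eqref{bezout}.} Fix a row $a$ belonging to subsystem $i$. By admissibility, this row of $FW$ equals $f(z)\Pi_i(z)$ for a power series row $f$, where $\Pi_i(z)x=\col\{x^i,\ zx^l\ (l\in\cN_i\setminus\{i\})\}$. Let $r(z)$ consist of $f$, row $a$ of the $i$th block of $L$, and row $a$ of $M$. Then \eqref{bezout} reads
\[
rH=0,\qquad H=\col\{\Pi_i,\,-C_i,\,-(I-zA)\}.
\]
The coefficients of $r$ are square summable by \eqref{h2} and \eqref{bezout}.

Write the Smith form $H=U\diag\{\Delta,0\}V$, with $U,V$ unimodular and $\Delta$ diagonal with nonzero entries. Put $P=U\diag\{0,I\}U^{-1}$. This matrix is polynomial and $PH=0$. Also $rP=r$, because formal power series have no zero divisors.

Let $r^\circ$ be the row built in the same way from $F^\circ,M^\circ,L^\circ$. Each entry of $r^\circ_s$ is the entry of $r_s$ times a weight $\varphi(s)+O(1/p)$, and $r^\circ_s=0$ for $s>p+N$. Since $rP=r$,
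\[
|(r^\circ P-r^\circ)_s|\le\frac cp\sum_{t=0}^{\deg P}|r_{s-t}| ,
\]
and only $O(p)$ of these coefficients are nonzero. By the Cauchy--Schwarz inequality, $r^\circ P-r^\circ=O(p^{-1/2})$ uniformly on the circle.

Replace $r^\circ$ by $r^\circ P$ in every row, and place the change of $f\Pi_i$ in the lag-zero columns of $F^\circ$. The new polynomial triple has the required sparsity, satisfies \eqref{bezout} exactly, and has $\cS_\gamma\succeq-\delta I$ with $\delta=O(p^{-1/2})$. Dividing the triple by $1-\delta$ gives $\cS_{(\gamma+\delta)/(1-\delta)}\succeq0$. In particular, $F+F^*\succeq I$. Taking $p$ large completes the proof.
\end{proof}

\begin{theorem}\label{th:main}
For the network \eqref{model}, any sets $\cN_i$ and any $N\ge0$, the following are equivalent.
\begin{enumerate}
\item[(a)] The exact estimator satisfies $\sup_k\E|x_k-\hat x_{k|k}|^2<\infty$ for every bounded noise law.
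\item[(b)] There are $m$, $c$ and $\rho<1$ such that every $m$-orthogonal scheme satisfies \eqref{rges}. In particular, this holds for the recursion \eqref{rec} with memory at least $m$.
\item[(c)] A certificate exists.
\end{enumerate}
Moreover, the smallest $\gamma$ for which the exact estimator satisfies \eqref{gain} under every noise law is
\begin{equation}\label{gstar}
\gamma^*=\inf\{\gamma:\ \cS_\gamma(F,M,L)\succeq0\text{ for some certificate}\}.
\end{equation}
\end{theorem}
\begin{proof}
Propositions~\ref{pr:energy} and~\ref{pr:dual} give (a)$\Rightarrow$(c), and Proposition~\ref{pr:suff} gives (c)$\Rightarrow$(b). The exact estimator is $m$-orthogonal for all $m$, so (b)$\Rightarrow$(a).

Proposition~\ref{pr:suff} gives \eqref{gain} with $\gamma=\gamma^*$. Conversely, suppose the exact estimator satisfies \eqref{gain} under every law. Lemma~\ref{le:real} with $\epsilon\to0$ gives the same inequality for Gaussian schemes. Proposition~\ref{pr:dual} then gives $\gamma^*\le\gamma$.
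\end{proof}

We call the window length $N$ \emph{stabilizing} when these conditions hold.

\begin{remark}
For each fixed degree, \eqref{gstar} is a semidefinite program, by the Kalman--Yakubovich--Popov lemma. We give no a priori bound on the degree. Necessity refers to all bounded noise laws, including correlated and non-Gaussian ones. For one prescribed law, we prove only that a certificate is sufficient.
\end{remark}

\begin{remark}
An SPR filter is invertible on the closed disc, so \eqref{bezout} implies detectability. The converse holds if $C$ is block diagonal and every estimator hears all the others. Indeed, $C_{ii}\hat x^i_{k|k}=y^i_k-\E[v^i_k\mid\cF^i_k]$, so each estimator could drive a centralized Luenberger predictor with the reports. Section~\ref{sec:app} shows that the converse fails under Assumption~\ref{as:hop} alone.
\end{remark}

\subsection{Explicit conditions}
The first consequence covers integrators and undamped oscillations, with Jordan blocks of any size.

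\begin{corollary}\label{co:unit}
Let Assumption~\ref{as:hop} hold, let $(A,C)$ be detectable, and let $A$ have spectral radius at most one. Then every $N\ge0$ is stabilizing.
\end{corollary}
\begin{proof}
The lag-zero entries of an $m$-orthogonal scheme form an $m$-orthogonal scheme with $N=0$. It therefore suffices to find a certificate for $N=0$. Put
\[
G(z)=(I-z^{-1}A^\T)(I-zA)+C^\T C,\qquad\chi(z)=\det(I-zA).
\]
By detectability, $s_1I\preceq G\preceq s_2I$ on the circle for some $0<s_1\le s_2$. Let $\alpha,\beta$ be real scalar polynomials divisible by $\chi$ and $z^2$, respectively. Then $F=\alpha I+\beta G$ is admissible and satisfies \eqref{bezout} with
\[
M=(\alpha/\chi)\operatorname{adj}(I-zA)+\beta(I-z^{-1}A^\T),\qquad L=\beta C^\T .
\]

It remains to make $F$ SPR. Let $Z$ be the finite set of zeros of $\chi$ on the circle. Take a continuous, even, nonnegative function on the circle that is large on $Z$ and has a small integral. Approximate it uniformly by a Fej\'er mean, and delete the Fourier terms of orders $0,\pm1$. The result is $\re\beta$ for a real polynomial $\beta$ divisible by $z^2$. We can arrange that $\re\beta>-1/(4s_2)$ everywhere, and that $\re\beta>(2^{n_x}+1)/s_1$ on an open neighborhood $O$ of $Z$.

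For $0<t<1$, the function $\alpha_t(z)=\chi(z)/\chi(tz)$ is a product of factors $(1-\lambda z)/(1-t\lambda z)$ with $|\lambda|\le1$. Thus $|\alpha_t|\le2^{n_x}$ on the circle, and $\alpha_t\to1$ uniformly off $O$ as $t\to1$. For $t$ near one, $(\re\alpha_t)I+(\re\beta)G$ is at least $I$ on $O$ and at least $I/4$ elsewhere. Replacing $1/\chi(tz)$ by a Taylor polynomial of high degree gives $\alpha$.
\end{proof}

To treat larger eigenvalues, fix a bounded noise law and use the exact estimator. Write $a\approx b$ if $\sup_k\E|a_k-b_k|^2<\infty$. Stable filters preserve this relation. Call a sequence $a$ \emph{known} if $a\approx b$ for some $b$ with each $b^i_k$ measurable with respect to $\cF^i_k$. For a sequence $\zeta$, put $\hat\zeta^i_k=\E[\zeta^i_k\mid\cF^i_k]$. Lemma~\ref{le:pr} gives the rule
\begin{equation}\label{rule}
F\text{ is SPR and }F\zeta,\ F\hat\zeta\text{ are known}\quad\Longrightarrow\quad\zeta\approx\hat\zeta .
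\end{equation}
Let $P_u$ be the spectral projector of $A$ for the eigenvalues with $|\lambda|\ge1$. Let $d$ be the degree of the minimal polynomial of the restriction $A_u$ of $A$ to the range of $P_u$, and put $N_0=\max\{d-1,0\}$.

\begin{lemma}\label{le:modes}
Let $N\ge N_0$ and $\zeta=\pi(A)P_ux$ for a complex polynomial $\pi$. Then $C\zeta$ is known. Moreover, $\hat\zeta^i_k$ is, up to $\approx$, a fixed linear function of $\hat X^i_k$. Consequently $\Phi\hat\zeta$ is known for every admissible stable filter $\Phi$.
\end{lemma}
\begin{proof}
We have $x\approx P_ux$ and $z^\tau P_ux\approx A_u^{-\tau}P_ux$. The matrices $A_u^{-\tau}$, $0\le\tau<d$, span the polynomials in $A_u$. Hence $\zeta_k\approx\sum_{\tau<d}a_\tau x_{k-\tau}$ with scalars $a_\tau$. Therefore $C_i\zeta_k\approx\sum_\tau a_\tau y^i_{k-\tau}$. Conditional expectation is a mean-square contraction, so $\hat\zeta^i_k\approx\sum_\tau a_\tau\hat x^i_{k-\tau|k}$.
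\end{proof}

\begin{corollary}\label{co:window}
If $N$ is stabilizing, then so are $N_0$ and every length larger than $N$.
\end{corollary}
\begin{proof}
For larger lengths, apply Theorem~\ref{th:main}(b) to the entries of lag at most $N$. This also settles the case $N\le N_0$. If $N>N_0$, take a certificate for length $N$, let $\zeta=Wx$ be the long window, and run the exact estimator with length $N_0$. By \eqref{bezout}, $F\zeta\approx Ly$ is known. Since $z^\tau x\approx A_u^{-\tau}P_ux$, Lemma~\ref{le:modes} shows that $F\hat\zeta$ is known. Now apply \eqref{rule}.
\end{proof}

\begin{corollary}\label{co:cheb}
Suppose that for each eigenvalue $\lambda$ of $A$ with $|\lambda|\ge1$ there is a Hermitian matrix
\[
J=G(A-\lambda I)+L_0C,\qquad D\preceq J\preceq\kappa D,\qquad\kappa>1,
\]
where $L_0$ and $D\succ0$ are block diagonal and $G_{il}=0$, $J_{il}=0$ for $l\notin\cN_i$. These data may depend on $\lambda$. If
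\begin{equation}\label{threshold}
|\lambda|<\frac{\sqrt\kappa+1}{\sqrt\kappa-1}
\end{equation}
for each such $\lambda$, then every $N\ge N_0$ is stabilizing.
\end{corollary}
Under Assumption~\ref{as:hop} and detectability, $J=(A-\lambda I)^*(A-\lambda I)+C^\T C$ always has the required form.
\begin{proof}
Fix $\lambda$. Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and
\begin{equation}\label{chebF}
F(z)=\frac{1+q\lambda z}{1-q\lambda z}\,(J-D)+\frac{1-q\lambda z}{1+q\lambda z}\,(\kappa D-J).
\end{equation}
Since $q|\lambda|<1$, this filter is SPR. It is admissible because $F(0)=(\kappa-1)D$. Also $F(1/\lambda)=aJ$ with $a=\sqrt\kappa-1/\sqrt\kappa$. Thus $F=aJ+(1-\lambda z)\Phi$, where $z\Phi$ is stable and admissible.

Let $P_\lambda$ be the spectral projector for $\lambda$, and put $\zeta^{(r)}=(A-\lambda I)^rP_\lambda x$. These sequences vanish for large $r$ and satisfy $(1-\lambda z)\zeta^{(r)}\approx z\zeta^{(r+1)}$. Hence
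\[
F\zeta^{(r)}\approx aL_0C\zeta^{(r)}+azG\big(\lambda\zeta^{(r+1)}+\zeta^{(r+2)}\big)+z\Phi\zeta^{(r+1)} .
\]
Suppose $\zeta^{(s)}\approx\hat\zeta^{(s)}$ for all $s>r$. By Lemma~\ref{le:modes}, each term on the right is known, and so is $F\hat\zeta^{(r)}$. Rule \eqref{rule} gives $\zeta^{(r)}\approx\hat\zeta^{(r)}$. By downward induction, $P_\lambda x$ is estimated with bounded error. Summing over $\lambda$ and using $x\approx P_ux$ proves Theorem~\ref{th:main}(a).
\end{proof}

\section{Distributed estimation for nonlinear systems}
Now consider
\begin{equation}\label{nl}
x^i_{k+1}=f_i(x_k)+w^i_k,\qquad y^i_k=C_{ii}x^i_k+v^i_k,\qquad x^i_k\in\mathbb{X}^i .
\end{equation}
Here each $\mathbb{X}^i$ is closed and convex, $\mathbb{X}=\prod_i\mathbb{X}^i$, and $f_i$ depends only on $x^l$, $l\in\cN_i$. We use the exponential detectability condition customary in centralized moving horizon estimation; see, e.g., \cite{schiller}.

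\begin{assumption}\label{as:nl}
The map $f=\col\{f_i\}$ is $\ell$-Lipschitz on $\mathbb{X}$. There are $c_0>0$ and $\eta\in(0,1)$ such that any two sequences $x,x'$ in $\mathbb{X}$, with $w_j=x_{j+1}-f(x_j)$ and $w'_j=x'_{j+1}-f(x'_j)$, satisfy
\[
|x_k-x'_k|^2\le c_0\eta^k|x_0-x'_0|^2+c_0\sum_{j<k}\eta^{k-1-j}\big(|w_j-w'_j|^2+|C(x_j-x'_j)|^2\big).
\]
\end{assumption}

\begin{theorem}\label{th:nl}
Let Assumption~\ref{as:nl} hold with $c_0(\ell^2-1)<1-\eta$, which is automatic if $\ell\le1$. There are $c>0$ and $\rho<1$ such that, for every $N\ge0$ and all square-integrable $x_0,w,v$ consistent with \eqref{nl}, the estimates \eqref{exact} satisfy the constraints and $e_k=x_k-\hat x_{k|k}$ obeys
\[
\E|e_k|^2\le c\rho^k\,\E|e_0|^2+c\sum_{j<k}\rho^{k-j}\,\E\big(|w_j|^2+|v_j|^2\big).
\]
\end{theorem}
\begin{proof}
Conditional means remain in closed convex sets. We may take $\ell\ge1$. Put $\hat w_k=\hat x_{k+1|k+1}-f(\hat x_{k|k})$. Block $i$ of $\hat w_k$ is $\cF^i_{k+1}$-measurable, so $\hat w_k$ is orthogonal to $e_{k+1}$. Since $e_{k+1}+\hat w_k=f(x_k)-f(\hat x_{k|k})+w_k$, for every $\epsilon>0$ we have
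\begin{equation}\label{pyth}
\E|e_{k+1}|^2+\E|\hat w_k|^2\le(1+\epsilon)\ell^2\,\E|e_k|^2+(1+1/\epsilon)\,\E|w_k|^2 .
\end{equation}
Also $C_{ii}e^i_k=\E[v^i_k\mid\cF^i_k]-v^i_k$, so $\E|Ce_k|^2\le\E|v_k|^2$. For $\eta<\rho<1$, define
\[
U=\sum_{j\le k}\rho^{-j}\E|e_j|^2,\qquad V=\sum_{j<k}\rho^{-j}\E|\hat w_j|^2,\qquad R=\E|e_0|^2+\sum_{j<k}\rho^{-j}\E\big(|w_j|^2+|v_j|^2\big).
\]
Weighted summation of \eqref{pyth}, and of Assumption~\ref{as:nl} with $x'_j=\hat x_{j|j}$, gives
\[
V\le\big((1+\epsilon)\ell^2-\rho\big)U+cR,\qquad U\le\frac{(1+\epsilon)c_0}{\rho-\eta}\,V+cR .
\]
For $\epsilon$ small and $\rho$ near one, the product of the two coefficients is less than one. Hence $U\le cR$, and the term $j=k$ of $U$ gives the claim.
\end{proof}

\section{Application to a network of recycle loops}\label{sec:app}
\subsection{Process description}
Consider $b\ge3$ loops, each made of $d\ge1$ scalar subsystems, with loop gain $\Lambda\ge1$:
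\[
x^{i,1}_{k+1}=\Lambda x^{i,d}_k+w^{i,1}_k,\qquad x^{i,p+1}_{k+1}=x^{i,p}_k+w^{i,p+1}_k\quad(1\le p<d).
\]
Call $h^i=x^{i,1}$ the \emph{head} of loop $i$. There are also $b$ \emph{collectors}, with dynamics $o^l_{k+1}=\sum_{i\ne l}h^i_k+w^l_k$. Each collector measures its own state, and the other output matrices are zero. The sets $\cN_i$ are the smallest allowed by Assumption~\ref{as:hop}. Thus head $i$ hears all heads, the adjacent units of its loop, and all collectors except the $i$th.

The collectors receive $Bh$, where $B=\mathbf{1}\mathbf{1}^\T-I$ is invertible, so the network is observable. The matrix $J=B^2$ has eigenvalue $1$ on $\mathbf{1}^\perp$ and eigenvalue $\kappa=(b-1)^2$ on $\mathbf{1}$. Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)=(b-2)/b$.

\subsection{Exact stability threshold}
\begin{proposition}\label{pr:loops}
For this network, $N$ is stabilizing if and only if
\[
\Lambda<\Big(\frac b{b-2}\Big)^{\min\{N+1,\,d\}} .
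\]
\end{proposition}
\begin{proof}
The minimal polynomial of $A_u$ is $\lambda^d-\Lambda$. By Corollary~\ref{co:window}, we may assume $N\le d-1$.

\emph{Sufficiency.} Fix $j_0\in\{0,\dots,d-1\}$ and put $\mu=\Lambda^{1/(N+1)}$, so that $q\mu<1$. For $t=a(N+1)+\tau$ with $0\le\tau\le N$, define
\[
k(t)=j_0+ad+\tau,\qquad\zeta_t=\mu^\tau h_{j_0+ad}.
\]
Then $k(t)$ is strictly increasing and $\zeta_{t+1}\approx\mu\zeta_t$. We apply \eqref{rule} in the time variable $t$, with the $\sigma$-algebras of the heads at times $k(t)$ and with $F$ from \eqref{chebF} for $D=I$, $\lambda=\mu$.

The estimate $\hat\zeta^i_t$ is a multiple of an entry of the report of head $i$ at time $k(t)$. So $F\hat\zeta$ is known. Next, $F\zeta\approx F(1/\mu)\zeta$, which is a multiple of $J\zeta$. This is known because $(Jh_j)^i\approx\Lambda^2\sum_{l\ne i}o^l_{j-2d+1}$, and head $i$ has received estimates of these collector states, with bounded error, by time $j$. Hence $\zeta\approx\hat\zeta$. Taking $\tau=0$ and all $j_0$ bounds the errors of the heads. The remaining units can predict their states from their predecessors' reports, and the collectors are measured.

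\emph{Necessity.} Let $\Pi_+$ and $\Pi_-$ be the orthogonal projectors onto $\mathbf{1}^\perp$ and $\mathbf{1}$. Take independent centered Gaussian vectors $\eta^\pm_s\in\mathbb{R}^b$, $s\ge0$, with covariances $q^{2s}\Pi_\pm/(\Pi_\pm)_{11}$. Every coordinate of $\eta^\pm_s$ has variance $q^{2s}$. Define
\begin{gather*}
\xi_\pm=(1\pm q)\sum_{s\ge0}\eta^\pm_s,\qquad\xi=\xi_++\xi_-,\qquad
\hat\xi_t=\sum_\pm\Big((1\pm q)\sum_{s<t}\eta^\pm_s+\eta^\pm_t\Big),\\
e_t=\xi-\hat\xi_t=\sum_\pm\Big((1\pm q)\sum_{s>t}\eta^\pm_s\pm q\eta^\pm_t\Big).
\end{gather*}
Then $e_t$ is independent of $\hat\xi_0,\dots,\hat\xi_{t-1}$, and $\E[e^i_t\hat\xi^i_t]=q^{2t+1}-q^{2t+1}=0$. Summing geometric series gives
\[
\E[e^i_t\xi^i_+]=q^{2t+1}\sqrt\kappa,\qquad\E[e^i_t\xi^i_-]=-q^{2t+1}/\sqrt\kappa .
\]
Hence $\E|e^i_t|^2=q^{2t+1}(\sqrt\kappa-1/\sqrt\kappa)$, and $e^i_t$ is orthogonal to $\xi^i_++\kappa\xi^i_-=(J\xi)^i=\sum_{l\ne i}(B\xi)^l$. By permutation symmetry, it is orthogonal to each $(B\xi)^l$ with $l\ne i$.

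Start the plant with $h_0=\xi$, all other states zero, and no further noise. Let $t(k)+1$ be the number of times $j\in\{0,\dots,k\}$ with $(j\bmod d)\le N$. At time $k$, let each unit of loop $i$ report its true window with $\xi^i$ replaced by $\hat\xi^i_{t(k)}$. Let the collectors report their true windows.

All errors in loop $i$ are multiples of $e^i_{t(k)}$. They are orthogonal to the current and past reports of that loop, and to those of the collectors $l\ne i$. The error of a head is nonzero only if $(k\bmod d)\le N$. In that case $t(k-1)<t(k)$, so it is also orthogonal to the earlier reports of the other heads. We have thus built a Gaussian scheme. At $k=ad$, the error variance of a head is a positive constant times $(\Lambda q^{N+1})^{2a}$. If $\Lambda q^{N+1}\ge1$, this contradicts Theorem~\ref{th:main}(b).
\end{proof}

Every $N\ge0$ is therefore the shortest stabilizing window for a suitable $\Lambda$ and $d$. Letting $b\to\infty$ with $d=1$ shows that the number one in Corollary~\ref{co:unit} cannot be increased.

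The case $d=1$ also attains \eqref{threshold}. On the state $(h,o)$, the matrix $\diag\{B^2,I\}$ has the form required in Corollary~\ref{co:cheb}, because $B^2h=B(Bh-\Lambda o)+\Lambda Bo$, provided that head $i$ is also given the measurements of the collectors $l\ne i$. The Gaussian scheme above remains orthogonal with these measurements. With $D=I$, the right side of \eqref{threshold} is $b/(b-2)$, which is the exact threshold for that network.

\subsection{Divergence caused by additional sensors}
The noise laws of Lemma~\ref{le:real} are artificial. Divergence can also occur with independent white Gaussian noise, if singular covariances are allowed.

Take $b=3$, $d=1$, $N=0$ and $\Lambda>7$. Add to head $i$ a second state and a sensor,
\[
p^i_{k+1}=7p^i_k,\qquad y^i_k=p^i_k+v^i_k .
\]
The network remains observable and satisfies Assumption~\ref{as:hop}. Let $h^i_0=p^i_0=\xi^i$, where the $\xi^i$ and the $v^i_k$ of these sensors are independent standard Gaussians. All other initial states and noises are zero.

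\begin{proposition}
The exact estimator satisfies $\E|h^i_k-\hat h^i_{k|k}|^2\ge\frac14(\Lambda/7)^{2k}$ for $k\ge2$. If the three added sensors are disconnected, its error is zero for $k\ge3$.
\end{proposition}
\begin{proof}
Let $\mathbf e_i$ be the $i$th unit vector, $a_i=2\mathbf e_i-\mathbf 1$ and $P_i=I-a_i\mathbf e_i^\T$. Then $|a_i|=\|P_i\|=\sqrt3$ and $\xi=P_i\xi+a_i\xi^i$. From time $2$ on, the collectors' reports tell head $i$ exactly $P_i\xi$.

We show by induction that the heads' reports up to time $k$ carry the same information as signals $s^i_j=7^j(\phi^i_j)^\T\xi+v^i_j$, $j\le k$, with deterministic vectors $\phi^i_j$. For $j=0,1$, take $\phi^i_j=\mathbf e_i$. Given the signals before time $k$, the precision matrix of $\xi$ is
\[
\Omega_k=I+\sum_{j<k}49^j\sum_{i=1}^3\phi^i_j(\phi^i_j)^\T .
\]
For $k\ge2$, head $i$ knows in addition only $P_i\xi$ and $y^i_k$. Its posterior precision for $\xi^i$ is $\pi^i_k=a_i^\T\Omega_ka_i+49^k$, and
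\[
\pi^i_k\,\E[\xi^i\mid\cF^i_k]=7^ky^i_k-a_i^\T\Omega_kP_i\xi+\text{a linear function of the earlier signals}.
\]
The induction therefore continues with $\phi^i_k=\mathbf e_i-49^{-k}P_i^\T\Omega_ka_i$.

If $\|\Omega_k\|\le49^k$, then $|\phi^i_k|\le4$ and $\|\Omega_{k+1}\|\le49^k(1+3\cdot16)=49^{k+1}$. Since $\Omega_0=I$, we obtain $\pi^i_k\le4\cdot49^k$. The lower bound follows from $h^i_k=\Lambda^k\xi^i$.

Without the added sensors, the report of head $l$ at time $2$ reveals $\E[\xi^l\mid P_l\xi]=(\mathbf e_l+\mathbf 1)^\T\xi/3$. For $i\ne l$, we have $(\mathbf e_l+\mathbf 1)^\T a_i=-2$. Together with $P_i\xi$, this determines $\xi$ at time $3$.
\end{proof}

\section{Concluding remarks}
For linear networks, we characterized when partition-based estimation with exact arrival costs and weights is stable under all bounded noise laws. The condition is the existence of a sparse, strictly passive observer. It also yields exponential stability with finite memory and the exact worst-case noise gain. With local sensors and two-hop exchange, strong coupling is no obstacle for detectable plants of spectral radius at most one. For faster growth, exact weights may fail, and lengthening the window can restore stability only up to the length $N_0$.

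Several questions remain. We have not characterized stability for a single prescribed law, such as white noise with nonsingular covariances. The gains in \eqref{rec} require the global model. For nonlinear systems, the condition is only sufficient, and we do not address the computation of the conditional means.

\begin{thebibliography}{99}
\bibitem{farina} M.~Farina, G.~Ferrari-Trecate, R.~Scattolini. Moving-horizon partition-based state estimation of large-scale systems. \emph{Automatica}, 46(5):910--918, 2010. Revised version: arXiv:2401.17933, 2024.

\bibitem{schneider} R.~Schneider, W.~Marquardt. Convergence and stability of a constrained partition-based moving horizon estimator. \emph{IEEE Transactions on Automatic Control}, 61(5):1316--1321, 2016.

\bibitem{rao} C.~V.~Rao, J.~B.~Rawlings, J.~H.~Lee. Constrained linear state estimation -- a moving horizon approach. \emph{Automatica}, 37(10):1619--1628, 2001.

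\bibitem{liyin} X.~Li, X.~Yin. Approximating arrival costs in distributed moving horizon estimation: A recursive method. arXiv:2406.05966, 2024.

\bibitem{carli} M.~Farina, R.~Carli. Partition-based distributed Kalman filter with plug and play features. \emph{IEEE Transactions on Control of Network Systems}, 5(1):560--570, 2018.

\bibitem{hu} Z.~Hu, B.~Chen, J.~Wang, D.~W.~C.~Ho, W.-A.~Zhang, L.~Yu. Stability analysis of distributed estimators for large-scale interconnected systems: Time-varying and time-invariant cases. arXiv:2411.06380, 2024.

\bibitem{borkar} V.~Borkar, P.~Varaiya. Asymptotic agreement in distributed estimation. \emph{IEEE Transactions on Automatic Control}, 27(3):650--655, 1982.

\bibitem{mossel} E.~Mossel, N.~Olsman, O.~Tamuz. Efficient Bayesian learning in social networks with Gaussian estimators. arXiv:1002.0747.

\bibitem{frongillo} R.~M.~Frongillo, G.~Schoenebeck, O.~Tamuz. Social learning in a changing world. arXiv:1109.5482, 2011.

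\bibitem{dasaratha} K.~Dasaratha, B.~Golub, N.~Hak. Learning from neighbours about a changing state. \emph{Review of Economic Studies}, 90(5), 2023. arXiv:1801.02042.

\bibitem{rego} F.~Rego. Steady state distributed Kalman filter. arXiv:2603.20013, 2026.

\bibitem{park} S.~Park, N.~C.~Martins. Design of distributed LTI observers for state omniscience. \emph{IEEE Transactions on Automatic Control}, 62(2):561--576, 2017.

\bibitem{ljung} L.~Ljung. On positive real transfer functions and the convergence of some recursive schemes. \emph{IEEE Transactions on Automatic Control}, 22(4):539--551, 1977.

\bibitem{drori} Y.~Drori, A.~B.~Taylor. Efficient first-order methods for convex minimization: A constructive approach. \emph{Mathematical Programming}, 184:183--220, 2020.

\bibitem{megretski} A.~Megretski, S.~Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{Journal of Mathematical Systems, Estimation, and Control}, 3(3):301--319, 1993.

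\bibitem{kechris} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{schiller} J.~D.~Schiller, S.~Muntwiler, J.~K\"ohler, M.~N.~Zeilinger, M.~A.~M\"uller. A Lyapunov function for robust stability of moving horizon estimation. \emph{IEEE Transactions on Automatic Control}, 68(12):7466--7481, 2023.
\end{thebibliography}
\end{document}
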